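# Anderson Acceleration Without Contractivity: Local Convergence at Sufficient Depth for Strongly Monotone Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson acceleration often converges when the underlying iteration $x_{k+1}=g(x_k)$ diverges. We prove a local convergence theorem of this kind for the implementation of H. F. Walker and P. Ni [*SIAM J. Numer. Anal.*, 49 (2011), pp. 1715–1735], which stores at most $m$ residual differences and drops the oldest ones when their condition number exceeds a tolerance $\kappa$. We assume that $g$ is continuously differentiable and that $I-g'(x_*)$ has positive definite symmetric part at the fixed point $x_*$. The spectral radius of $g'(x_*)$ may be arbitrarily large. If $m$ and $\kappa<\infty$ exceed thresholds that are independent of the dimension, then the undamped method converges $r$-linearly from every nearby point. For a symmetric Jacobian, the depth requirement is that all eigenvalues lie in $(-m-1,1)$. In general, our depth threshold is exponentially large. We then assume in addition that $g'$ is Hölder continuous and that $m$ is less than the number of nonzero roots of the minimal polynomial of $g'(x_*)$. In that case, along almost every direction of approach, the radius of convergence is bounded below uniformly over all sufficiently large $\kappa$, including $\kappa=\infty$. Both theorems also hold for the Type I method of Fang and Saad.

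**Key words.** Anderson acceleration, fixed-point iterations, noncontractive maps, local convergence, condition control, multisecant methods

**AMS subject classifications.** 65H10, 65F10, 65B99

## 1. Introduction.

Our subject is the following problem.

**Problem FP.** Find a point $x_*$ with $g(x_*)=x_*$, where $g:\mathbb R^n\to\mathbb R^n$.

The iteration $x_{k+1}=g(x_k)$ is unstable at $x_*$ if $g'(x_*)$ has an eigenvalue outside the closed unit disk. The method of Anderson [1] is nevertheless applied to such iterations, notably to self-consistent field iterations. Walker and Ni [15] note that acceleration can overcome divergence, and they close by pointing out that no general guarantee of even local convergence was known.

We study the algorithm as they implement it [15, section 4]. Write $f(x)=g(x)-x$, $f_i=f(x_i)$, and $\Delta f_i=f_{i+1}-f_i$. A matrix with dependent columns has condition number $\infty$.

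> **ALGORITHM AA$(m,\kappa)$. ANDERSON ACCELERATION WITH CONDITION CONTROL.**
>
> Given $x_0$, an integer $m\ge1$, and $\kappa\in[1,\infty]$.
>
> For $k=0,1,\dots$
>
> 1. Set $m_k=\min\{m,m_{k-1}+1\}$, or $m_0=0$ if $k=0$.
> 2. While $m_k>0$ and $\mathcal F_k=(\Delta f_{k-m_k},\dots,\Delta f_{k-1})$ has condition number greater than $\kappa$, decrease $m_k$ by one.
> 3. Set $I_k=\{k-m_k,\dots,k\}$. Find coefficients $\alpha_i^{(k)}$, $i\in I_k$, with sum one such that $y_k=\sum_{i\in I_k}\alpha_i^{(k)}f_i$ satisfies
> $$y_k^T(s_i-s_j)=0\qquad\text{for all } i,j\in I_k.\tag{1.1}$$
> 4. Set $x_{k+1}=\sum_{i\in I_k}\alpha_i^{(k)}g(x_i)$.

With $s_i=f_i$, condition (1.1) says that $\|y_k\|$ is minimal. This is Anderson's method, called *Type* II by Fang and Saad [5]. With $s_i=x_*-x_i$, one obtains their *Type* I method; the unknown $x_*$ cancels in (1.1). We treat the two types together. The choice $\kappa=\infty$ gives the sliding-window method with no safeguard.

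Most of the convergence theory developed since [15] assumes a contraction. Toth and Kelley [14] proved local convergence for smooth contractions, assuming for $m\ge2$ that the coefficients stay bounded. Bian, Chen, and Kelley [2] allowed a small Lipschitz perturbation. Chupin et al. [3] analyzed restarted and adaptive-depth variants under a contraction hypothesis on the residual. Garner, Lerman, and Zhang [6] and Lerman and Zhang [8] obtained improved rates for affine contractions, and for nonlinear ones when the coefficients are constrained. Zhang, O'Donoghue, and Boyd [17] treated nonexpansive maps with a safeguarded Type I method.

Two other lines of work come closer to our setting. Evans et al. [4] bounded each residual in terms of the gain of the least-squares step, and Pollock and Rebholz [11] extended such bounds to noncontractive maps. To deduce convergence for those maps, one still has to know that the gains are good enough. Restarted methods of both types can be compared with the generalized minimal residual (GMRES) and Arnoldi methods cycle by cycle, as in Wei et al. [16]. That comparison is unavailable once the window slides (see Example 5.1). Global convergence cannot be expected, since it fails even for contractions [9], [12].

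Our goal is to show that depth can take the place of contractivity whenever $I-g'(x_*)$ has positive definite symmetric part. In section 2, we show that the orthogonality relations of a sufficiently long window force geometric decay, even if they hold only approximately. In section 3, we show that condition control can shorten the window below that length only after a large decrease of the residual. This gives our main result, Theorem 3.1, on convergence from every nearby point. The neighborhood in that theorem shrinks as $\kappa$ grows. In section 4, under further assumptions, we remove this dependence for almost all directions of approach. Section 5 discusses consequences and limitations, and section 6 is a summary.

The norm $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The letters $c$ and $C$ denote positive constants that may change from line to line, and $O(t)$ denotes a quantity of norm at most $Ct$.

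## 2. Truncated Anderson acceleration on linear problems.

The matrix $A$ below will be the Jacobian at the fixed point. We write $B=I-A$.

*Assumption* 2.1. There are constants $0<\mu\le1\le a$ such that

- $z^TBz\ge\mu\|z\|^2$ for all $z\in\mathbb R^n$;
- $\|A\|\le a$.

Set $M=I$ for Type II and $M=B^{-1}$ for Type I. Since $\|B\|\le2a$ and $\|B^{-1}\|\le1/\mu$, we have

$$z^TMz\ge\mu_1\|z\|^2,\qquad z^TMBz\ge\mu_1\|z\|^2,\qquad\|MA\|\le a_1,\tag{2.1}$$

where $(\mu_1,a_1)=(\mu,a)$ for Type II and $(\mu_1,a_1)=(\mu/(4a^2),a/\mu)$ for Type I. Our depth threshold is

$$m_*=\begin{cases}\lfloor a\rfloor&\text{if $A$ is symmetric},\\[2pt] \lceil\exp(5a_1/\mu_1)\rceil&\text{otherwise},\end{cases}\qquad\text{and we set } N=m_*+1.\tag{2.2}$$

Suppose for the moment that $g(x)=x_*+A(x-x_*)$. Then $s_i=Mf_i$ and $f_{i+1}=Ay_i$. If $k\ge N$ and $m_k\ge m_*$, condition (1.1) therefore gives

$$y_k^TM(y_k-Ay_{k-l})=0,\qquad 1\le l\le N.$$

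The next theorem shows that these scalar relations force convergence. It is stated with error terms for later use.

**THEOREM 2.2.** *Suppose that Assumption 2.1 holds. There is a $\rho\in(0,1)$, depending only on $\mu$ and $a$, with the following property. For each $\Lambda\ge1$ there are $\eta_*>0$ and $C$, depending only on $\mu$, $a$, and $\Lambda$, such that if vectors $y_0,\dots,y_K$ and numbers $\varphi_0,\dots,\varphi_{K+1}\ge0$ satisfy*

$$\|y_k\|\le\Lambda\varphi_k,\qquad\varphi_{k+1}\le\Lambda\|y_k\|+\eta_*\varphi_k\qquad(0\le k\le K),\tag{2.3}$$

$$|y_k^TM(y_k-Ay_{k-l})|\le\eta_*\varphi_{k-N}^2\qquad(N\le k\le K,\ 1\le l\le N),\tag{2.4}$$

*then $\varphi_k\le C\rho^k\varphi_0$ for $0\le k\le K+1$.*

*Remark* 2.3. The proof is a multiplier argument, of the kind used for linear multistep methods by Nevanlinna and Odeh [10]. For affine contractions and Type II, Lerman and Zhang [8] derive a numerical-radius bound and trigonometric moment conditions from the same least-squares orthogonality.

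*Proof.* Take $w_l$, $\rho$, $\delta$, and $p$ from Lemma 2.4 below, and assume $\eta_*\le1$. Set $y_k=0$ for $k<0$, and define

$$Z(\theta)=\sum_{k=0}^K\rho^{-k}y_ke^{\mathrm ik\theta},\qquad Y=\sum_{k=0}^K\rho^{-2k}\|y_k\|^2,\qquad E=\sum_{k=0}^{K+1}\rho^{-2k}\varphi_k^2.$$

The lemma, Parseval's identity, and $\sum w_l=1$ give

$$\delta Y\le\frac1{2\pi}\operatorname{Re}\int_{-\pi}^{\pi}Z^*(M-pMA)Z\,d\theta=\sum_{k=0}^K\rho^{-2k}\sum_{l=1}^Nw_l\,y_k^TM(y_k-Ay_{k-l}).$$

By (2.3), $\varphi_{k+1}\le(\Lambda^2+1)\varphi_k$, so the terms with $k<N$ contribute at most $C\varphi_0^2$. By (2.4), the others contribute at most $\eta_*\rho^{-2N}E$. Using (2.3) again, we obtain

$$E\le\varphi_0^2+2\rho^{-2}(\Lambda^2Y+\eta_*^2E)\le C\varphi_0^2+C\eta_*E.$$

If $C\eta_*\le1/2$, then $E\le2C\varphi_0^2$, which proves the theorem. ∎

**LEMMA 2.4.** *Suppose that Assumption 2.1 holds. There are weights $w_1,\dots,w_N\ge0$ with sum one, and constants $\rho\in(0,1)$ and $\delta>0$ depending only on $\mu$ and $a$, such that with*

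$$p(\theta)=\sum_{l=1}^Nw_l\rho^{-l}e^{\mathrm il\theta},$$

*the Hermitian part of $M-p(\theta)MA$ is at least $\delta I$ for every $\theta$.*

*Proof.* It suffices to obtain such a bound with $\rho=1$, because decreasing $\rho$ changes $p$ by at most $\rho^{-N}-1$.

If $A$ is symmetric, take $w_l=2(N+1-l)/(N(N+1))$. Then $1+N\operatorname{Re}p$ is the Fejér kernel, which is nonnegative. Hence $-1/N\le\operatorname{Re}p\le1$. Each eigenvalue $\lambda$ of $A$ lies in $[-a,1-\mu]$, so

$$\lambda\operatorname{Re}p(\theta)\le\max\{1-\mu,\ a/N\}<1.\tag{2.5}$$

Here $M$ is symmetric and commutes with $A$. The Hermitian part is therefore $M(I-(\operatorname{Re}p)A)$, and the bound follows from (2.1) and (2.5).

In general, take $w_l=1/(lH)$, where $H=\sum_{l=1}^N1/l>5a_1/\mu_1$. Let $0<|\theta|\le\pi$. We have $\sum_{l\le1/|\theta|}|e^{\mathrm il\theta}-1|/l\le1$, and summation by parts gives

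$$\Big|\sum_{1/|\theta|<l\le N}\frac{e^{\mathrm il\theta}}l\Big|\le\frac{|\theta|}{|\sin(\theta/2)|}\le\pi.$$

Thus there is a $t\in[0,1]$ with $|p(\theta)-t|\le(1+\pi)/H$. This also holds for $\theta=0$, with $t=1$. Now

$$M-pMA=(1-t)M+tMB-(p-t)MA.$$

By (2.1), the Hermitian part is at least $\big(\mu_1-(1+\pi)a_1/H\big)I\ge(\mu_1/6)I$. ∎

*Remark* 2.5. In what follows, (2.2) is used only through Lemma 2.4 and the inequality $N\le m+1$. For symmetric $A$, one may use any integer $N$ with $a<N\le m+1$ and any $\rho<1$ with $\rho^N>\max\{1-\mu,a/N\}$. To see this, multiply the Fejér weights by $\rho^l$ and normalize. This divides the polynomial in (2.5) by a number that is at least $\rho^N$. In particular, if $m\ge2a$, one may take $N=\lceil2a\rceil$ and $\rho=1-\mu/(7a)$.

## 3. Anderson acceleration with condition control.

We now let $g$ be nonlinear, with fixed point $x_*$, and write

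$$r(x)=g(x)-x_*-A(x-x_*).$$

Our main result is the following. Here $\rho$ is the factor from Theorem 2.2.

**THEOREM 3.1.** *Suppose that Assumption 2.1 holds. There are positive constants $\kappa_*$, $\varepsilon_*$, and $C_*$, depending only on $\mu$ and $a$, such that the following holds for Algorithm AA$(m,\kappa)$ of either type whenever $m\ge m_*$ and $\kappa_*\le\kappa<\infty$.*

*If $r$ has Lipschitz constant $\varepsilon\le\varepsilon_*/(\kappa\sqrt m)$ on the ball $\|x-x_*\|\le R$, then for every $x_0$ with $\|x_0-x_*\|\le R/C_*$ the iterates are uniquely defined and*

$$\|x_k-x_*\|\le C_*\rho^k\|x_0-x_*\|,\qquad k\ge0.\tag{3.1}$$

*In particular, if $g$ is continuously differentiable near $x_*$ and $g'(x_*)=A$, then (3.1) holds for every $x_0$ sufficiently near $x_*$.*

*Remark* 3.2. The proof allows the run to begin with a history. That is, one may have $0<m_0\le m$ and arbitrary points $x_{-m_0},\dots,x_{-1}$ in the ball of radius $R$, provided that $\operatorname{cond}\mathcal F_0\le\kappa$. We use this in section 4.

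*Proof.* Take $x_*=0$. By composing $r$ with the nearest-point projection onto the ball, we may assume that the Lipschitz bound holds on all of $\mathbb R^n$. Indeed, (3.1) for the modified map shows that its iterates stay in the ball, where the two maps agree.

Set $\omega=\varepsilon\kappa\sqrt m$, so that $\varepsilon\le\omega\le\varepsilon_*$. All constants in this proof depend only on $\mu$ and $a$. We take $\varepsilon_*\le\mu/2$, which gives

$$\tfrac\mu2\|x-x'\|\le\|f(x)-f(x')\|\le(2+a)\|x-x'\|.\tag{3.2}$$

Write $r_i=r(x_i)$, $\bar r_k=\sum_i\alpha_i^{(k)}r_i$, and $\bar s_k=\sum_i\alpha_i^{(k)}s_i$. From $f_i=-Bx_i+r_i$ we obtain the identities

$$s_i=M(f_i-\chi r_i),\qquad x_{k+1}=B^{-1}(\bar r_k-Ay_k),\qquad f_{k+1}=Ay_k-\bar r_k+r_{k+1},\tag{3.3}$$

where $\chi=0$ for Type II and $\chi=1$ for Type I. The theorem will follow from two claims.

*Claim* 1. If $\varepsilon_*$ is small enough, then every step is uniquely defined, $\|y_k\|+\|f_{k+1}\|\le C\|f_k\|$, and, with $E_k=\omega\|f_k\|$,

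$$f_{k+1}=Ay_k+O(E_k),\qquad s_{k+1}=MAy_k+O(E_k),\qquad\bar s_k=My_k+O(E_k).\tag{3.4}$$

*Claim* 2. If $k\ge N$ and $m_k<N-1$, then $\|y_k\|\le C(\omega+\kappa^{-1})\|f_{k-N}\|$.

To prove Claim 1, let $\mathcal F=\mathcal F_k$, and let $\mathcal S$ and $\mathcal R$ be the corresponding matrices of differences of the $s_i$ and the $r_i$. These matrices are empty if $m_k=0$. By (3.2), each column of $\mathcal R$ has norm at most $(2\varepsilon/\mu)\|\mathcal F\|$. Since $\operatorname{cond}\mathcal F\le\kappa$,

$$\|\mathcal R\gamma\|\le(2\omega/\mu)\|\mathcal F\gamma\|\qquad\text{for all }\gamma.$$

For small $\omega$, it follows from (2.1) and (3.3) that

$$(\mathcal S\gamma)^T\mathcal F\gamma\ge\tfrac{\mu_1}2\|\mathcal F\gamma\|^2,\qquad\|\mathcal S\gamma\|\le C\|\mathcal F\gamma\|.$$

Write $y_k=f_k-\mathcal F\gamma$. Condition (1.1) becomes $\mathcal S^T\mathcal F\gamma=\mathcal S^Tf_k$. This system has a unique solution, and multiplying it by $\gamma^T$ shows that $\|\mathcal F\gamma\|\le C\|f_k\|$. Hence $\|y_k\|\le C\|f_k\|$ and $\bar r_k=r_k-\mathcal R\gamma=O(E_k)$. By (3.3), $\|x_{k+1}\|\le C\|f_k\|$, and so $r_{k+1}=O(E_k)$. The remaining assertions follow from (3.3).

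To prove Claim 2, let $b=k-m_k-1$. Then $b>k-N$, $b\in I_b$, and $b\notin I_k$. Let $j\in(b,k]$ be the first step after $b$ with $b\notin I_j$. We have $j-b\le m_{j-1}+1$ and $j-b\le N-1\le m$. The index $b$ was therefore removed by the condition test, and

$$\operatorname{cond}(\Delta f_b,\dots,\Delta f_{j-1})>\kappa.$$

Set $\varphi=\|f_b\|$. By Claim 1, $\|f_i\|\le C\varphi$ for $b\le i\le k$. Consequently, there is a unit vector $\xi$ with $\|\sum_{l=b}^{j-1}\xi_l\Delta f_l\|\le C\varphi/\kappa$. By (3.3),

$$\Big\|\sum_{l=b}^{j-1}\xi_l\Delta s_l\Big\|\le C(\omega+\kappa^{-1})\varphi.\tag{3.5}$$

Let $h=\min_{b\le i<j}\|y_i\|$. We show that

$$h\le C(\omega+\kappa^{-1})\varphi.\tag{3.6}$$

We may assume that $h>C_1\omega\varphi$, where $C_1$ is a large constant. Consider the matrix $T$ with entries

$$T_{il}=y_i^T\Delta s_l/\|y_i\|^2,\qquad b\le i,l<j.$$

Since $I_i\supseteq\{b,\dots,i\}$, condition (1.1) gives $T_{il}=0$ for $l<i$. On the diagonal, (1.1) and (3.4) give

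$$y_i^T\Delta s_i=y_i^T(s_{i+1}-\bar s_i)=-y_i^TMBy_i+O(\omega\varphi\|y_i\|),$$

so $|T_{ii}|\ge\mu_1/2$ if $C_1$ is large enough. For $l>i$,

$$\|\Delta s_l\|\le C\|f_{i+1}\|\le C(\|y_i\|+\omega\varphi),$$

so $|T_{il}|\le C$. Thus $T$ is triangular of order less than $N$, with bounded entries and diagonal bounded away from zero. It follows that $\|T^{-1}\|\le C$, and therefore

$$1\le C\|T\xi\|\le Ch^{-1}\Big\|\sum_l\xi_l\Delta s_l\Big\|.$$

Together with (3.5), this proves (3.6).

Choose $i\in[b,j)$ with $\|y_i\|=h$. Since $i+1\le k$, Claim 1 gives

$$\|y_k\|\le C\|f_{i+1}\|\le C(h+\omega\varphi),\qquad\varphi\le C\|f_{k-N}\|.$$

Claim 2 now follows from (3.6).

We finish by applying Theorem 2.2 with $\varphi_k=\|f_k\|$. Claim 1 gives (2.3) with a fixed $\Lambda$, once $\varepsilon_*$ is small. Let $k\ge N$ and $1\le l\le N$. If $m_k\ge N-1$, then $k-l+1\in I_k$, so $y_k^T(\bar s_k-s_{k-l+1})=0$ and we can use (3.4). If $m_k<N-1$, we use Claim 2. In both cases,

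$$|y_k^TM(y_k-Ay_{k-l})|\le C(\omega+\kappa^{-1})\|f_{k-N}\|^2.$$

Thus (2.4) holds if $\varepsilon_*$ and $1/\kappa_*$ are small enough. Theorem 2.2 and (3.2) give (3.1). ∎

## 4. Large tolerances and the method without safeguards.

For a map with Lipschitz derivative, Theorem 3.1 guarantees a radius of convergence of order $1/\kappa$. Tolerances used in practice are very large, so it matters whether this dependence is typical. We show that it is not.

Let $d(A)$ be the degree of the minimal polynomial of $A$ after its zero roots are removed. Thus $d(A)$ is at least the number of distinct nonzero eigenvalues of $A$. We write $F_k$ for the matrix with columns $f_i$, $i\in I_k$.

*Assumption* 4.1.

- $A$ satisfies Assumption 2.1.
- $g$ is differentiable near its fixed point $x_*$, and $\|g'(x)-A\|\le L\|x-x_*\|^\nu$ there, for some $\nu\in(0,1]$.
- $m_*\le m<d(A)$.

**THEOREM 4.2.** *Suppose that Assumption 4.1 holds, and fix either type of method. There are a constant $C$ and an open subset $G$ of the unit sphere, with complement of surface measure zero, that have the following property. For each compact $G'\subset G$ there is a $t_0>0$ such that if*

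$$x_0=x_*+te,\qquad e\in G',\qquad0<t<t_0,$$

*then for every $\kappa\in[\kappa_*,\infty]$ the iterates of Algorithm AA$(m,\kappa)$ are uniquely defined and satisfy*

$$\|x_k-x_*\|\le C\rho^k\|x_0-x_*\|.$$

*For $\kappa=\infty$, moreover, every $F_k$ has full column rank and $\sum_i|\alpha_i^{(k)}|\le C$.*

*Remark* 4.3. It follows that the fraction of the ball $\|x_0-x_*\|\le t$ on which convergence is guaranteed tends to one as $t\to0$, uniformly in $\kappa$. The coefficient bound that is assumed in [14] is a conclusion here. The rank assertion is a truncated, nonlinear counterpart of [15, Proposition 2.6]. A related link between nonstagnation and the conditioning of normalized residuals is known for GMRES [7].

*Proof.* Take $x_*=0$. Constants may now depend on $g$ and $m$, but not on $x_0$, $k$, or $\kappa$. We work in a ball on which $\|r(x)\|\le L\|x\|^{1+\nu}$ and (3.2) holds, and we take $x_0$ in this ball. Until the last part of the proof, $\kappa=\infty$.

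Define scales and scaled vectors by

$$h_0=\|f_0\|,\qquad h_{k+1}=\|y_k\|,\qquad v_k=f_k/h_k,\qquad u_k=y_k/h_{k+1}.$$

Let $\sigma_k$ be the smallest singular value of the matrix $V_k$ with columns $v_i$, $i\in I_k$. Set

$$\tau_k=\min_{j\le k}\sigma_j,\qquad\eta_k=\sigma_k^{-1}\max_{i\in I_k}h_i^\nu.$$

Note that $\tau_k\le\sigma_0=1$. We call step $k$ *regular* if $h_0,\dots,h_k$ and $\sigma_k$ are positive and $\eta_k\le\bar\eta$, where $\bar\eta$ is a small constant fixed in Claim 1.

Let $q\ge0$ be the index of $A$, that is, the multiplicity of zero as a root of its minimal polynomial. Set

$$D=(q+2)(m+1),\qquad\lambda_k=h_{k-D}^\nu/\tau_k^D\quad(k\ge D).$$

The quantity $\lambda_k$ compares the nonlinearity with the worst conditioning met so far. We show that conditioning can worsen only by a bounded factor at each step, and that bad conditioning forces a large decrease of the residual. These two facts keep $\lambda_k$ small. Precisely, we make five claims.

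*Claim* 1. If steps $0,\dots,k$ are regular, then $\alpha^{(k)}$ is unique, $h_{k+1}>0$, $x_{k+1}$ lies in the ball, and $\|x_{k+1}\|\le(1+a)h_{k+1}/\mu$. Relations (3.4) hold with $E_k=\eta_kh_{k+1}$, and

$$h_j\le C\rho^{j-i}h_i,\qquad0\le i\le j\le k+1.\tag{4.1}$$

*Claim* 2. If steps $0,\dots,k$ are regular, then $\|F_k\xi\|\ge ch_{k+1}\|\xi\|$ for all $\xi$. Consequently, $\|\alpha^{(k)}\|\le C$ and, for $k\ge m$,

$$h_{k+1}\le C\sigma_kh_{k-m}.\tag{4.2}$$

*Claim* 3. There are $\zeta\in(0,1)$ and $\lambda_*>0$ such that if $k\ge D$, steps $0,\dots,k$ are regular, and $\lambda_k\le\lambda_*$, then $\tau_{k+1}\ge\zeta\tau_k$ and step $k+1$ is regular.

*Claim* 4. If steps $0,\dots,D$ are regular and $\lambda_D$ is below a certain positive constant, then all steps are regular and $\lambda_k\le C\lambda_D$ for $k\ge D$.

*Claim* 5. There is an open set $G$ of full measure in the sphere such that, uniformly for $e$ in compact subsets of $G$, steps $0,\dots,D$ are regular for small $t$, and $\lambda_D\to0$ as $t\to0$.

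*Proof of Claim* 1. We use induction on $k$. We have $\|x_i\|\le(1+a)h_i/\mu$ for $i\le k$; for $i=0$ this follows from (3.2). Thus $f_i$ and $s_i$ are $O(h_i)$, and $\sigma_k\le C$. For any coefficients $\xi_i$, $i\in I_k$,

$$\Big\|\sum\xi_ir_i\Big\|\le C\max_{i\in I_k}h_i^\nu\sum|\xi_i|h_i\le C\eta_k\|F_k\xi\|.\tag{4.3}$$

Let $S_k$ have columns $s_i$, $i\in I_k$. For small $\bar\eta$, (2.1), (3.3), and (4.3) give

$$(S_k\xi)^TF_k\xi\ge\tfrac{\mu_1}2\|F_k\xi\|^2,\qquad\|S_k\xi\|\le C\|F_k\xi\|.\tag{4.4}$$

Since $F_k$ has full column rank, (1.1) has a unique solution, as in section 3, and $y_k\ne0$. By (1.1), $y_k^TS_k\xi=(\sum\xi_i)\,y_k^TS_k\alpha^{(k)}$. Hence (4.4) yields

$$\Big|\sum\xi_i\Big|\,h_{k+1}\le C\|F_k\xi\|.\tag{4.5}$$

In particular, $h_{k+1}\le Ch_k$, and so $h_{k+1}^\nu\le C\eta_k$.

By (4.3), $\|\bar r_k\|\le C\eta_kh_{k+1}\le h_{k+1}$. The bound on $x_{k+1}$ now follows from (3.3). For small $\bar\eta$, this point lies in the ball, and $r_{k+1}=O(\eta_kh_{k+1})$. Thus (3.3) gives (3.4). In particular,

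$$(\bar s_k-s_{k+1})/h_{k+1}=MBu_k+O(\eta_k),\tag{4.6}$$

and we take $\bar\eta$ so small that the error term has norm at most $\mu_1/2$.

Finally, $m\ge N-1$, so (1.1) and (3.4) give (2.4) with $\varphi_j=h_j$ if $\bar\eta$ is small enough. Condition (2.3) follows from $\|y_j\|=h_{j+1}\le Ch_j$. Theorem 2.2, applied from index $i$ onward, gives (4.1).

*Proof of Claim* 2. Normalize $\xi$ so that $\|F_k\xi\|=h_{k+1}$. By (4.4) and (4.5), $\|S_k\xi\|\le Ch_{k+1}$ and $|\sum\xi_i|\le C$. For $i,j\in I_k$ with $j<k$, set

$$t_{ji}=u_j^T(s_i-\bar s_j)/h_{j+1}.$$

By (1.1), $t_{ji}=0$ for $i\le j$. By (4.6), $|t_{j,j+1}|\ge\mu_1/2$. By (4.1), $|t_{ji}|\le C$ for $i>j$. Moreover,

$$\Big|\sum_it_{ji}\xi_i\Big|\le\frac{\|S_k\xi\|+|\sum\xi_i|\,\|\bar s_j\|}{h_{j+1}}\le C.$$

Back substitution for $j=k-1,\dots,k-m_k$ bounds $\xi_k,\dots,\xi_{k-m_k+1}$. The bound on $\sum\xi_i$ then controls the remaining coefficient. This proves the first assertion. The others follow from $\|F_k\alpha^{(k)}\|=h_{k+1}$ and from $\sigma_k\ge ch_{k+1}/\max_{i\in I_k}h_i$.

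*Proof of Claim* 3. Let $U=(u_{k-m},\dots,u_k)$, and take the vectors $z_i$, $i\in I_k$, from Lemma 4.4 below. By the definition of $\sigma_i$,

$$\sum_{l\in I_i}|\alpha_l^{(i)}|h_l\le Ch_{i+1}/\sigma_i\qquad(i\le k).\tag{4.7}$$

For $l<k-m$, (4.1) gives $\|s_{k-m}-s_l\|\le Ch_l$. With (4.6) and (4.7), this shows that $\|z_i\|\le Ch_{i+1}/\tau_k$.

By Lemma 4.4 and (4.6), the matrix with entries $T_{ij}=z_i^Tu_j/h_{i+1}$ is triangular, has bounded entries, and has diagonal entries at least $\mu_1/2$. Therefore

$$\|\xi\|\le C\|T\xi\|\le C\tau_k^{-1}\|U\xi\|\qquad\text{for all }\xi.\tag{4.8}$$

Let $\eta=\max\{\eta_l:k-D+m\le l\le k\}$. By (4.1), $\eta\le Ch_{k-D}^\nu/\tau_k$. By (3.4), $V_{k+1}=AU+O(\eta)$.

It remains to allow for a singular $A$. Let $P$ be the projection onto $\ker A^q$ along $\operatorname{range}A^q$. Then $PA=AP$, $A^qP=0$, and $\|z\|\le C(\|Az\|+\|Pz\|)$ for all $z$. For $m+1\le j\le k$, (4.7) expresses $u_j$ as a combination of the vectors $v_l=Au_{l-1}+O(\eta_{l-1})$, $l\in I_j$, with coefficients $O(1/\tau_k)$. Hence

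$$\|A^iPu_j\|\le\frac C{\tau_k}\max_{j-m-1\le l<j}\big(\|A^{i+1}Pu_l\|+\eta_l\big),\qquad0\le i<q.$$

Apply this $q$ times, starting from $j\in I_k$. All indices that occur are at least $k-m-q(m+1)>k-D+m$, and we obtain $\|PU\|\le C\eta\tau_k^{-q}$. Combining this with (4.8), and using $D\ge q+2$, gives

$$\sigma_{k+1}\ge c\tau_k-C\eta\tau_k^{-q}\ge(c-C\lambda_k)\tau_k.$$

For small $\lambda_*$, it follows that $\sigma_{k+1}\ge\zeta\tau_k$ with a fixed $\zeta\in(0,1)$. Then $\eta_{k+1}\le Ch_{k-D}^\nu/\tau_k\le C\lambda_*$, which is at most $\bar\eta$ after $\lambda_*$ is decreased if necessary.

*Proof of Claim* 4. Let $\ell>D+1$ be an integer and let $\delta\in(0,1)$; both are chosen below. Set

$$\hat\tau_j=\min\{\delta,\tau_j\},\qquad\Psi_j=h_{j-D}^\nu/\hat\tau_j^D.$$

Then $\lambda_j\le\Psi_j\le\delta^{-D}\lambda_j$. Suppose inductively that steps $0,\dots,k$ are regular and that $\lambda_j\le\lambda_*$ for $D\le j\le k$. By Claim 3, step $k+1$ is regular, and $\hat\tau_{j+1}\ge\zeta\hat\tau_j$ for these $j$. In particular, $\Psi_{j+1}\le C\Psi_j$.

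Consider $j\ge D$ with $j+\ell\le k+1$. If $\sigma_i\ge\delta$ for all $i$ with $j\le i<j+\ell-D$, then $\hat\tau_{j+\ell-D-1}=\hat\tau_j$. In this case (4.1) gives

$$\Psi_{j+\ell}\le(C\rho^\ell)^\nu\zeta^{-D(D+1)}\Psi_j.$$

If instead $\sigma_i<\delta$ for one such $i$, then (4.1) and (4.2) give

$$h_{j+\ell-D}\le Ch_{i+1}\le C\delta h_{i-m}\le C\delta h_{j-D},$$

and therefore

$$\Psi_{j+\ell}\le(C\delta)^\nu\zeta^{-D\ell}\Psi_j.$$

The constants $C$ here do not depend on $\ell$ or $\delta$. Fix $\ell$ so that the first factor is at most one, and then fix $\delta$ so that the second is at most one. Then $\Psi_{j+\ell}\le\Psi_j$ in both cases.

It follows that $\Psi_{k+1}\le C\Psi_D$, and so $\lambda_{k+1}\le C\lambda_D$, with $C$ independent of $k$. If $C\lambda_D\le\lambda_*$, the induction continues.

*Proof of Claim* 5. Consider first the linear map $g(x)=Ax$. Let $\mathcal G$ be the set of starting points for which $F_0,\dots,F_D$ have full column rank. When $F_k$ has full rank, the system for the coefficients is nonsingular by (2.1). By induction and Cramer's rule, the iterates are rational functions of $x_0$, and $\mathcal G$ is the set on which a certain polynomial is nonzero. The set $\mathcal G$ is also a cone. Its intersection $G$ with the unit sphere is therefore open, and it has full measure provided that it is nonempty.

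The restriction of $A$ to $\operatorname{range}A^q$ is invertible and has minimal polynomial of degree $d(A)>m$. We can thus choose $x_0$ in this subspace so that $f_0,Af_0,\dots,A^mf_0$ are independent. All later residuals stay in the subspace. We show that $x_0\in\mathcal G$.

First, for $k\le m$, we have $f_k=\pi_k(A)f_0$ with a polynomial $\pi_k$ of degree exactly $k$. Since $f_{k+1}=Ay_k$, this follows by induction if $\alpha_k^{(k)}\ne0$ at each stage. That is clear for $k=0$. If $\alpha_k^{(k)}=0$ for some $1\le k<m$, then uniqueness at step $k-1$ gives $y_k=y_{k-1}$. By (1.1),

$$0=y_k^T(\bar s_{k-1}-s_k)=y_{k-1}^TMBy_{k-1}.$$

Thus $y_{k-1}=0$, which contradicts the full rank of $F_{k-1}$. Hence $F_0,\dots,F_m$ have full rank.

Next, let $k\ge m$, and suppose that $F_0,\dots,F_k$ have full rank. By Lemma 4.4, the matrix $(z_i^Ty_j)_{i,j\in I_k}$ is triangular, with diagonal entries $y_i^TMBy_i>0$. So $y_{k-m},\dots,y_k$ are independent, and $F_{k+1}=A(y_{k-m},\dots,y_k)$ has full rank. This proves that $x_0\in\mathcal G$.

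Now return to the nonlinear map. Let $x_0=te'$, where $t\to0$ and $e'\to e\in G$. The maps $x\mapsto g(tx)/t$ converge to $x\mapsto Ax$ uniformly on bounded sets, and the limiting coefficient systems are nonsingular. By induction, $x_k/t$ converges, for $k\le D$, to the $k$th linear iterate started from $e$. Hence $h_k/t$ and $\sigma_k$ have positive limits, so $\eta_k\to0$ and $\lambda_D\to0$. Compactness gives the asserted uniformity.

*Completion of the proof.* Claims 1, 2, 4, and 5 prove the theorem for $\kappa=\infty$.

Let $\kappa_*\le\kappa<\infty$. The two runs agree until the first step $k$ at which the run with $\kappa=\infty$ has $\operatorname{cond}\mathcal F_k>\kappa$. If there is no such step, we are done. Otherwise, the symbols below refer to the run with $\kappa=\infty$.

Since $\sum_l\alpha_l^{(i)}=1$, (4.1) and (4.7) give $h_{i+1}\ge c\sigma_ih_i$. The smallest singular value of $F_k$ is thus at least

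$$c\sigma_kh_k\ge c\tau_k^{m+1}h_{k-m_k}.$$

The matrix $\mathcal F_k$ is $F_k$ times a fixed difference matrix of full column rank, and $\|\mathcal F_k\|\le Ch_{k-m_k}$. It follows that $\kappa<C\tau_k^{-(m+1)}$. With $k'=\max\{k,D\}$, Claim 4 now gives

$$h_{k'-D}^\nu=\lambda_{k'}\tau_{k'}^D\le C\lambda_D/\kappa.$$

All points stored at step $k$ have norm at most $C_2h_{k'-D}$, for a constant $C_2$. On the ball of radius $R=C_*C_2h_{k'-D}$, the Lipschitz constant of $r$ is at most $LR^\nu\le C\lambda_D/\kappa$. This is at most $\varepsilon_*/(\kappa\sqrt m)$ once $t_0$ is small enough, and the required $t_0$ does not depend on $\kappa$.

Theorem 3.1 and Remark 3.2 therefore apply to the run with tolerance $\kappa$ from step $k$ onward. Its $j$th iterate, for $j\ge k$, has norm at most $C_*\rho^{j-k}\|x_k\|\le C\rho^j\|x_0\|$. ∎

**LEMMA 4.4.** *Consider any run of Algorithm AA$(m,\infty)$ through step $k\ge m$. Set $b=k-m$ and*

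$$z_i=\bar s_i-s_{i+1}+\sum_{l\in I_i,\ l<b}\alpha_l^{(i)}(s_b-s_l),\qquad i\in I_k.$$

*Then, for $i,j\in I_k$,*

$$y_j^Tz_i=\begin{cases}y_j^T(\bar s_i-s_{i+1})&\text{if } j\le i,\\ 0&\text{if } j>i.\end{cases}$$

*Proof.* If $j\le i$, then $b$ and every index $l$ in the sum belong to $I_j$. By (1.1), $y_j$ is orthogonal to the sum.

If $j>i$, write

$$z_i=\sum_{l\in I_i}\alpha_l^{(i)}\big(s_{\max\{l,b\}}-s_{i+1}\big).$$

All subscripts of $s$ here lie in $\{b,\dots,i+1\}\subseteq I_j$, and (1.1) gives $y_j^Tz_i=0$. ∎

## 5. Practical considerations.

*Depth and relaxation.* A constant relaxation parameter $\beta>0$, as in [15, (1.2)], amounts to replacing $B$ by $\beta B$. This preserves positive definiteness, so every $\beta>0$ is admissible when the depth and tolerance are large enough.

For example, let $g(x)=x-\beta\nabla\psi(x)$, where $\psi$ is twice continuously differentiable and has a positive definite Hessian at its minimizer $x_*$. Let $\lambda_{\max}$ be the largest eigenvalue of this Hessian. The plain iteration is unstable for $\beta>2/\lambda_{\max}$. Theorem 3.1 gives local convergence, for all sufficiently large finite $\kappa$, whenever

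$$0<\beta<\frac{m+2}{\lambda_{\max}}.$$

For symmetric $A$ and $m\ge2a$, Remark 2.5 gives the factor $1-\mu/(7a)$. By comparison, the optimally relaxed plain iteration has factor $1-2\mu/(1+a+\mu)$ when the extreme eigenvalues of $B$ are $\mu$ and $1+a$. The gaps from one have the same order.

*The inner product.* The results hold in any inner product, provided that the algorithm and the hypotheses use the same one. By Lyapunov's theorem, Assumption 2.1 holds in some inner product exactly when every eigenvalue of $A$ has real part less than one. The algorithm must, however, be given that inner product.

*The role of the hypotheses.* The following examples use the Type II method, with $g(x)=Ax$. We write $J$ for rotation of the plane by a right angle.

*Example* 5.1 (some lower bound on the depth is needed). Let $A=2J$, so that Assumption 2.1 holds with $\mu=1$, and let $m=1$. Identify the plane with $\mathbb C$ and normalize $f_0=1$. Then

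$$f_1=2\mathrm i,\qquad y_1=(4+2\mathrm i)/5,\qquad f_2=(-4+8\mathrm i)/5.$$

Since $f_2\perp f_2-f_1$, we have $y_2=f_2$, and the pattern repeats. Thus $\|f_{2k}\|=(4/\sqrt5)^k\|f_0\|$ for every $x_0$ and every $\kappa$.

This example also shows that the equivalence with GMRES does not extend to the truncated methods, as was suggested in [15, section 2]. The iterates of truncated GMRES [13] do not change when the linear system is multiplied by a positive scalar. But replacing $B$ by $B/5$ makes $g$ a contraction, for which the method with $m=1$ converges [14].

*Example* 5.2 (semidefiniteness is not enough). Let $B=J$, with any $m$ and any $\kappa<\infty$. Since $f_0\perp\Delta f_0$, we have $y_1=f_0$ and $f_2=f_1$. This is the stagnation described in [15, Remark 2.7]. At step 2 the newest column is zero, so all columns are dropped and the pattern repeats. Thus $\|f_{2k}\|=2^{k/2}\|f_0\|$.

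*Example* 5.3 (the endpoint $-m-1$). Let $A=-(m+1)I$ on $\mathbb R^{m+1}$, and let $\kappa=\infty$. Let $e_j$, indexed modulo $m+2$, be the unit vertices of a regular simplex centered at zero. Suppose that the stored residuals are $f_j=Ae_{j-1}$ for $k-m\le j\le k$. Their centroid is $e_k$, which is orthogonal to their differences. Hence $y_k=e_k$, and the iteration is periodic. So the interval $(-m-1,1)$ cannot be extended to include its left endpoint if arbitrary histories are allowed, as in Remark 3.2. We do not claim that this history arises from a single starting point.

*The size of the constants.* For nonsymmetric $A$, the threshold $m_*$ is far above the depths used in practice. If it is at least $d(A)$, Theorem 4.2 gives no information, although Theorem 3.1 still applies. The value of $\kappa_*$ produced by our proof grows at least exponentially with $m_*$. These constants establish independence of the dimension and are not meant as parameter recommendations.

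## 6. Concluding summary.

We have proved local convergence of the implementation of Anderson acceleration described in [15], and of its Type I counterpart, without assuming that the underlying iteration converges. Theorem 3.1 requires that $g$ be continuously differentiable, that $I-g'(x_*)$ have positive definite symmetric part, and that the depth and the finite tolerance be large enough. It covers every nearby starting point, and its thresholds and rate do not depend on the dimension.

Theorem 4.2 assumes in addition a Hölder condition on $g'$ and $m<d(g'(x_*))$. It shows that, along almost every direction of approach, the tolerance can be raised without limit while the radius of convergence stays bounded below. For those starting points, condition control can be omitted altogether in exact arithmetic.

We have not determined the smallest sufficient depth and tolerance for runs from a single starting point. Problems for which the symmetric part of $I-g'(x_*)$ is indefinite, and on which GMRES can stagnate, are also outside the present analysis.
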